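# The Critical Dimension for Cross-Validatory Choice of a Convex Window in Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Summary.** We allow leave-one-out cross-validation to choose the window of a kernel regression estimator from all symmetric convex bodies in $\mathbb R^d$, $d\ge2$, within a polynomial range of sizes. The design density and regression function have two continuous derivatives, the bias and variance are non-degenerate, and the errors have four moments. There is a critical dimension, equal to 6 for the rectangular kernel and to 10 for monotone Lipschitz kernels of compact support. Below it, cross-validation is asymptotically optimal. At it, the optimal rate is attained, but an arbitrarily large constant factor is lost when the signal is weak. Above it, integrated square error has exact order $n^{-2/(d-1)}$ or $n^{-2/(d-3)}$ respectively, although the best window achieves $n^{-4/(d+4)}$.

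## 1. Introduction

Suppose that $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ are independent and identically distributed in $\mathbb R^d\times\mathbb R$, and that $\mu(x)=E(Y\mid X=x)$ is to be estimated. By a *window* we mean a convex body $W$ which is symmetric about the origin. Write $|W|$ for its volume and $\|\cdot\|_W$ for the norm whose unit ball it is. Given a kernel $K$ on $[0,\infty)$, put $K_W(z)=K(\|z\|_W)$ and

$$\hat\mu_n(x\mid W)=\sum_j Y_jK_W(X_j-x)\Big/\sum_jK_W(X_j-x).$$

Choosing $W$ amounts to choosing a norm as well as a bandwidth.

Hall [10] proved that when $d=1$ and $K$ is rectangular, cross-validation does asymptotically as well as the best window. He needed only four moments of the errors. Härdle and Marron [12] obtained optimality in $\mathbb R^d$ for a continuous kernel with a single bandwidth, assuming all moments. Stone [18] treated density estimation with a bandwidth for each coordinate. The cross-validatory choice of an ellipsoidal window is known as metric learning [21], and Conn and Li [7] showed that a version of it adapts to index structure in $\mu$. A survey is given in [1]. In each of the cases mentioned, the windows have a fixed, finite number of parameters.

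On the line, a window is determined by its length, so Hall's theorem leaves the entire choice to the data. We ask whether the entire choice can still be left to the data when a window also has a shape. Under the smoothness, non-degeneracy and fourth moment conditions of Sect. 2, the best window has integrated square error of order $n^{-4/(d+4)}$. The cross-validatory window behaves as follows.

| | Rectangular kernel | Lipschitz kernel |
|---|---|---|
| Asymptotically optimal | $2\le d\le5$ | $2\le d\le9$ |
| Optimal rate, but not optimal for weak signals | $d=6$ | $d=10$ |
| Slower rate, of exact order | $n^{-2/(d-1)}$, $d\ge7$ | $n^{-2/(d-3)}$, $d\ge11$ |

Thus cross-validation can tune an infinite-dimensional parameter at no first-order cost, but only up to a definite dimension. Beyond that dimension the continuity of the kernel, which usually affects only constants, affects the rate of convergence.

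The number 6 arises as follows. Apart from a term free of $W$, the criterion differs from the loss by an average of products of errors. The average runs over the $m\asymp n^2|W|$ pairs with $X_j-X_i\in W$. By cutting small caps from $W$ we can accept or reject about $m^{(d-1)/(d+1)}$ pairs individually. This lowers the criterion by about $m^{-2/(d+1)}$ and hardly changes the loss. At the optimal size $m\asymp n^{(d+8)/(d+4)}$, the gain is negligible precisely when $d<6$.

For independent points, the cap construction is that of Schmidt [16]. Upper bounds over convex sets were given by Stute [19], and without logarithmic factors in [11, 13]. Overfitting in large models is also known to slow down minimum contrast estimators [3], notably convex least squares [14]. In our problem the $m$ pairs are formed from only $n$ observations, and they lack the exponential tail bounds which an entropy argument over the whole class would need. We therefore divide the boundary of the window adaptively, in the manner of Birman and Solomjak [4], until each observation belongs to boundedly many of the pairs associated with any one piece. Entropy bounds are then applied piece by piece.

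## 2. Results

Throughout, $d\ge2$. The kernel $K$ is non-negative and non-increasing, and vanishes on $(1,\infty)$. It is normalised by $d\int K(t)t^{d-1}dt=1$, so that $\int K_W=|W|$. We distinguish two cases by an index $p$:

$$p=0:\quad K=I_{[0,1]};\qquad\qquad p=1:\quad K\text{ is Lipschitz on }[0,\infty).$$

The second case includes the triangular, Epanechnikov and biweight kernels. Define

$$d^*=6+4p,\qquad D=d-2p,\qquad \gamma=\max\Big(\frac{D-1}{D+1},\frac47\Big),\qquad r_n=n^{-4/(d+4)}.$$

Let $A$ be a compact set of positive volume, and put $\Delta=Y-\mu(X)$. We assume that on a compact neighbourhood $A^+$ of $A$:

- $X$ has a positive density $f$, and $f$ and $\mu$ have two continuous derivatives;
- $\sigma^2(x)=E(\Delta^2\mid X=x)$ is continuous and positive, and $E(\Delta^4\mid X=x)$ is bounded.

Set $\Gamma=\nabla f\,\nabla\mu^{T}+\frac12f\,\nabla^2\mu$. We also assume that no window annihilates the leading bias term, in the sense that

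$$B(M)\equiv\int_A\{\operatorname{tr}M\Gamma(x)\}^2f(x)^{-1}dx>0\quad\text{for all positive semidefinite }M\ne0. \tag{2.1}$$

This holds, for example, if $f$ is constant on $A^+$ and $\nabla^2\mu$ is definite at an interior point of $A$.

Fix $0<\eta<1/(d+4)$. Let $\mathscr W_n$ be the set of all windows which have volume at least $n^{\eta-1}$ and lie within distance $n^{-\eta}$ of the origin. Write $\hat\mu_{ni}$ for the estimator computed without the $i$th observation, and $\sum^*$ for summation over those $i$ with $X_i\in A$. The cross-validatory criterion and the two measures of loss are

$$\alpha_n(W)=n^{-1}\sum\nolimits^*\{Y_i-\hat\mu_{ni}(X_i\mid W)\}^2,$$

$$\beta_n(W)=n^{-1}\sum\nolimits^*\{\hat\mu_n(X_i\mid W)-\mu(X_i)\}^2,\qquad I_n(W)=\int_A\{\hat\mu_n(x\mid W)-\mu(x)\}^2f(x)\,dx.$$

Let $\hat W$ be any minimiser of $\alpha_n$ over $\mathscr W_n$. With probability tending to one, no denominator vanishes (Lemma 2). The minimum is then attained, because $\alpha_n$ takes finitely many values if $p=0$ and is continuous on a compact set if $p=1$.

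Finally, put $M_W=|W|^{-1}\int zz^TK_W(z)\,dz$ and

$$R_n(W)=\frac{c_1}{n|W|}+B(M_W),\qquad c_1=d\int K^2(t)t^{d-1}dt\int_A\sigma^2(x)\,dx.$$

Note that $R_n(n^{-1/(d+4)}W)=r_nR_1(W)$. We shall see that $R_1$ has a unique minimiser $E_0$, and that $E_0$ is an ellipsoid. Write $c_0=R_1(E_0)$.

The first theorem bounds the amount by which any window can mislead the criterion. When we say that a constant does not depend on $\mu$, the law of $(X,\Delta)$ is held fixed.

**Theorem 1.** *Under the above conditions there are a constant $C$, not depending on $\mu$, and constants $\varepsilon_n\to0$ such that, with probability tending to one,*

$$\Big|\alpha_n(W)-\beta_n(W)-n^{-1}\sum\nolimits^*\Delta_i^2\Big|\le\varepsilon_nR_n(W)+C(n^2|W|)^{\gamma-1}\quad\text{for all }W\in\mathscr W_n.$$

The loss itself is well behaved in every dimension.

**Theorem 2.** *Under the above conditions, $\beta_n(W)/R_n(W)\to1$ and $I_n(W)/R_n(W)\to1$ in probability, uniformly in $W\in\mathscr W_n$. In particular, $r_n^{-1}\inf_{\mathscr W_n}I_n\to c_0$ in probability.*

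Our main result describes the selected window.

**Theorem 3.** *Assume the above conditions.*

(a) *If $d<d^*$, then $I_n(\hat W)/\inf_{\mathscr W_n}I_n\to1$ in probability. Furthermore, $n^{1/(d+4)}\hat W\to E_0$ in probability in the Hausdorff metric.*

(b) *If $d\ge d^*$, there are constants $0<c<c'<\infty$, of which $c$ does not depend on $\mu$, such that*

$$P\{c\,n^{-2/(D-1)}\le I_n(\hat W)\le c'n^{-2/(D-1)}\}\to1.$$

*Both statements remain true with $\beta_n$ in place of $I_n$.*

If $d>d^*$ then $2/(D-1)<4/(d+4)$. Cross-validation therefore loses a power of $n$ for every distribution satisfying our conditions.

If $d=d^*$ the two exponents agree. Replacing $\mu$ by $t\mu$, $t>0$, multiplies $c_0$ by $t^{2d/(d+4)}$ and leaves $c$ unchanged. So for small fixed $t$, the ratio $I_n(\hat W)/\inf I_n$ exceeds any prescribed number with probability tending to one. We do not determine whether optimality fails for every $\mu$ in this one dimension. In any case, *cross-validation over $\mathscr W_n$ is asymptotically optimal for all distributions satisfying our conditions if and only if $d<d^*$.*

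The failure is caused by the breadth of the search. We show in (III.i) that cross-validation restricted to a grid of ellipsoids matches the best window in $\mathscr W_n$, for every $d\ge2$.

## 3. Proofs

We first fix notation. Put $Z_i=(X_i,Y_i)$ and $e_i=\hat\mu_{ni}(X_i\mid W)-\mu(X_i)$. The letters $C$ and $c$ denote positive constants which do not depend on $n$, $W$ or $\mu$. The symbols $O$ and $o$ may depend on $\mu$, but are uniform in $W$. We always take $n$ large. Probabilities of statements about all windows may be read as inner probabilities.

Cover $\mathscr W_n$ by the $O(\log n)$ non-empty groups $\mathscr W_n(k)=\{W\in\mathscr W_n:k\le n|W|\le4k\}$, where $k$ is a power of 2. We work in one group at a time, and put $\bar r=k^{-1}+r_n$. Condition (2.1) and the inequality $\operatorname{tr}M_W\ge c|W|^{2/d}$ give

$$\bar r+(\operatorname{tr}M_W)^2=O\{R_n(W)\}. \tag{3.1}$$

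"With high probability" (w.h.p.) will mean outside an event of probability $O(n^{-c})$, together with an event of probability $o(1)$ that is common to all groups. Such statements hold in all groups at once with probability tending to one.

Our starting point is the identity

$$\alpha_n(W)-n^{-1}\sum\nolimits^*\Delta_i^2=n^{-1}\sum\nolimits^*e_i^2-2n^{-1}\sum\nolimits^*\Delta_ie_i. \tag{3.2}$$

Part (I) bounds the principal component of the last term. Part (II) treats everything else in (3.2), and Part (III) proves Theorem 3. Two lemmas and a truncation come first.

We use Bronshtein's theorem [6]: the convex functions on $[0,1]^{d-1}$ which are bounded by 1 and have Lipschitz constant 1 can be covered by $\exp(C\varepsilon^{-(d-1)/2})$ uniform balls of radius $\varepsilon$. For standard facts about convex bodies, see [17].

**Lemma 1.** *With each $W\in\mathscr W_n$ we may associate a matrix $H$, taken from a set of at most $n^C$ matrices, so that $\varphi(y)=\|Hy\|_W$ satisfies*

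$$|y|/(2\sqrt d)\le\varphi(y)\le|y|.$$

*For each $H$ and $0<\varepsilon<1$, the windows associated with $H$ fall into at most $\exp(C\varepsilon^{-(d-1)/2})$ classes. Each class has functions $0\le K^-\le K^+\le K(0)$, vanishing outside $H[-C,C]^d$, such that for every $W$ in the class,*

$$\int(K^+-K^-)\le C\varepsilon|W|,\qquad K^-(z)\le K_W(z+z')\le K^+(z)\quad\text{whenever }|H^{-1}z'|\le\varepsilon.$$

*Proof.* By John's theorem, $W$ lies between the image of the unit ball under some matrix $H_0$ and $\sqrt d$ times that image. The singular values of $H_0$ lie in $[c/n,n^{-\eta}]$. Obtain $H$ by rounding the entries of $\frac23H_0$ to multiples of $n^{-2}$.

Apply Bronshtein's theorem on the faces of $[-1,1]^d$. By homogeneity, we obtain the stated number of norms $\varphi_0$, satisfying the same two bounds, such that each $\varphi$ is within $\varepsilon$ of one of them on $\{|y|\le8\sqrt d\}$. Take $K^\pm(z)=K([\varphi_0(H^{-1}z)\mp2\varepsilon]_+)$. The integral is bounded using polar coordinates and the monotonicity of $K$. ∎

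Note that $|\det H|\asymp|W|$, $\|H\|\le n^{-\eta}$ and $\|H^{-1}\|\le Cn$.

**Lemma 2.** *W.h.p., $\sum_jK_W(X_j-x)=\{1+o(1)\}\,n|W|f(x)$, uniformly in $W$ and in $x$ within distance $n^{-\eta}$ of $A$.*

*Proof.* Take $\varepsilon=1/\log\log n$ in Lemma 1, and move $x$ to a lattice of mesh $n^{-2}$. The sum then lies between two members of a list of $n^C$ sums. These have bounded independent terms, and means $\{1+o(1)\}n|W|f(x)\ge cn^\eta$. Apply Bernstein's inequality. ∎

Now put

$$\tau=\{(d+4)(d+15)\}^{-1},\qquad L=\min(n^{1/4},\,n^\tau\bar r^{-1/2}).$$

For $X_j\in A^+$ write $\Delta_j=\Delta_j'+\Delta_j''$, where $\Delta_j'$ is $\Delta_jI(|\Delta_j|\le L)$ centred at its conditional mean given $X_j$. For vectors indexed by these observations, let $\|x\|_q=(n^{-1}\sum|x_j|^q)^{1/q}$. By the fourth moment condition, $\|\Delta\|_4\le C$ and $\max|\Delta_j|\le n^{1/4}$ with probability tending to one. We claim that w.h.p.

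$$\|\Delta''\|_2^2+\|\Delta''\|_{4/3}=o(\bar r). \tag{3.3}$$

If $L<n^{1/4}$, the left side has expectation $O(L^{-2})=O(n^{-2\tau}\bar r)$, and Markov's inequality applies. If $L=n^{1/4}$, no error exceeds $L$, so that $|\Delta_j''|\le Cn^{-3/4}=o(r_n)$.

By Lemma 2, the non-negative matrix taking $(Y_j)$ to $(\hat\mu_{ni}(X_i))_{X_i\in A}$ has unit row sums and bounded column sums. It is therefore bounded in each norm $\|\cdot\|_q$. The same reasoning applies to $\hat\mu_n$, both at the design points and as an element of $L^2(A)$.

So replacing $\Delta$ by $\Delta'$ changes the square roots of $n^{-1}\sum^*e_i^2$, $\beta_n$ and $I_n$ by $O(\|\Delta''\|_2)$. By Hölder's inequality, it changes $n^{-1}\sum^*\Delta_ie_i$ by $O\{\|\Delta''\|_{4/3}(1+\|\Delta\|_4)\}$. In view of (3.1) and (3.3), these changes do not affect (3.4) and (3.5) below.

Henceforth $\Delta_j$ and $Y_j$ stand for $\Delta_j'$ and $\mu(X_j)+\Delta_j'$. Put $\zeta=(1+|\Delta|)I(X\in A^+)$. Then $\zeta\le Cn^{1/4}$ and $E(\zeta^4\mid X)\le C$. The conditional mean of $\Delta$ is zero, and its conditional variance converges to $\sigma^2$ uniformly on $A^+$.

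For a function $G$ vanishing outside a ball of radius $Cn^{-\eta}$ about the origin, define

$$a(Z)=\Delta\,I(X\in A)/f(X),\qquad b(x,Z)=Y-\mu(x),\qquad\nu_G(x)=E\{b(x,Z)G(X-x)\},$$

$$Q(G)=\sum_{i\ne j}a(Z_i)\{b(X_i,Z_j)G(X_j-X_i)-\nu_G(X_i)\}.$$

The functional $Q$ is linear. Also $|b(x,Z)|\le\zeta$ whenever $x\in A$ and $G(X-x)\neq0$. We shall prove that w.h.p., uniformly in $W\in\mathscr W_n(k)$,

$$\text{each of }n^{-1}\sum\nolimits^*e_i^2,\ \ \beta_n(W),\ \ I_n(W)\text{ equals }\{1+o(1)\}R_n(W), \tag{3.4}$$

$$n^{-1}\sum\nolimits^*\Delta_ie_i=Q(K_W)/(n^2|W|)+o\{R_n(W)\}, \tag{3.5}$$

$$|Q(K_W)|\le C(n^2|W|)^\gamma. \tag{3.6}$$

Theorems 1 and 2 follow from these results, from (3.2), and from the existence of $E_0$, which is shown in (III.i).

**(I)** We prove (3.6), beginning with a bound for a single function.

**Lemma 3.** *Let $G$ be non-random, bounded by 1, and zero outside a set of volume $v$. With probability at least $1-C\exp(-c\log^2n)$,*

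$$|Q(G)|\le C(\log n)^4(n^{1/2}+nv^{1/2}).$$

*Proof.* Let $h(Z_i,Z_j)$ be the summand in $Q(G)$. It has mean zero in each argument. The inequality of Giné, Latała and Zinn [9, Theorem 3.3], combined with decoupling [8], implies that $P\{|Q(G)|>y^2N\}\le Ce^{-cy}$ for $y\ge1$, where

$$N=\|h\|_\infty+n^{1/2}\big\{\sup_zEh^2(z,Z)+\sup_zEh^2(Z,z)\big\}^{1/2}+n(Eh^2)^{1/2}.$$

Here $N\le C(n^{1/2}+n^{3/4}v^{1/2}+nv^{1/2})$. Take $y=\log^2n$. ∎

**(I.i)** *Division of the window.* Take $H$ and $\varphi$ from Lemma 1. Write $z\ne0$ as $tH\omega$, with $t>0$ and $\omega$ on the surface of $[-1,1]^d$. Almost surely, the value of $G$ at the origin has no effect on $Q(G)$.

A *cell* is a dyadic subcube $T$ of a face, of side $\ell\le\ell_0$, where $\ell_0$ is a small fixed power of 2. Boundaries are allocated so that the cells of successive sizes form nested partitions of the surface. For a function $g$ on $T$ with values in a fixed interval $[c,C]$, put

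$$K_{T,g}(z)=K\{t\,g(\omega)\}I(\omega\in T).$$

This decreases as $g$ increases. If $|g-g'|\le\varepsilon$ on $T$, then

$$|K_{T,g}-K_{T,g'}|\le C\varepsilon^p,\quad\text{and the difference vanishes off a set of volume }C|\det H|\,\ell^{d-1}\varepsilon^{1-p}. \tag{3.7}$$

For $p=1$ this follows from the Lipschitz condition. For $p=0$, the difference vanishes unless $t$ lies between $1/g(\omega)$ and $1/g'(\omega)$.

Let $\omega_T$ be the centre of $T$, and set

$$s_T^0=\sum_e\{\varphi(\omega_T+\ell e)+\varphi(\omega_T-\ell e)-2\varphi(\omega_T)\},$$

where $e$ runs over $\{-1,1\}^{d-1}$ in the coordinates of the face. In the hyperplane of the face, subtract from $\varphi$ a supporting affine function at $\omega_T$. The difference is convex and non-negative, and is at most $s_T^0$ at the vertices of the concentric cube of side $2\ell$. Hence it is at most $s_T^0$ throughout that cube, and has Lipschitz constant at most $2s_T^0/\ell$ on $T$. It also follows that $s_{T'}^0\le2^ds_T^0$ for each child $T'$ of $T$.

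For fixed $e$, the centres of the cells of side $\ell$ in a face form at most $C\ell^{2-d}$ progressions with step $\ell e$. Along each progression the second differences telescope. Their sum is at most $C\ell$, because $\varphi$ has Lipschitz constant 1.

Let $s_T$ be the least power of 2 not less than $\max(s_T^0,\ell^2)$. Obtain $g_T$ by rounding the coefficients of the supporting function to multiples of $\ell^2$. We have shown that

$$\text{on }T,\ \varphi-g_T\text{ is convex, is bounded by }Cs_T,\text{ and has Lipschitz constant }Cs_T/\ell, \tag{3.8}$$

$$s_T\le C\ell,\qquad s_{T'}\le Cs_T,\qquad\sum_{T\text{ of side }\ell}s_T\le C\ell^{3-d}. \tag{3.9}$$

We choose $\ell_0$ so small that all the functions used below, which are within $Cs_T$ of $\varphi$, take values in a fixed interval $[c,C]$.

Put

$$v_T=|\det H|\,\ell^{d-1}s_T^{1-p},\qquad v_0=n^{-1.01},\qquad m_0=n^2v_0.$$

Since $\gamma\ge4/7$, we have $m_0^\gamma\ge n^{0.56}$. Start with the cells of side $\ell_0$, and split a cell into its children whenever $v_T>v_0$. Cells which arise and are not split are called *terminal*.

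Every cell which arises has side at least $cn^{-2}$. Therefore, as $W$ varies, $(H,T,g_T,s_T)$ ranges over a non-random list with at most $n^C$ members.

**(I.ii)** *Terminal cells.*

**Lemma 4.** *W.h.p., for every window and each of its terminal cells,*

$$|Q(K_{T,\varphi}-K_{T,g_T})|\le Cs_T^p\,m_0^\gamma.$$

*Proof.* Fix a member of the list with $v_T\le v_0$. Let $\mathscr G$ be the class of functions $g$ which satisfy (3.8) in place of $\varphi$, and put $G_g=s_T^{-p}(K_{T,g}-K_{T,g_T})$. By Bronshtein's theorem, for $0<\varepsilon\le1$ the class $\mathscr G$ is covered by $\exp(C\varepsilon^{-(d-1)/2})$ brackets $[g-\varepsilon s_T,g+\varepsilon s_T]$ with $g\in\mathscr G$. By (3.7), the corresponding brackets for $G_g$ have widths $\Psi$ satisfying

$$0\le\Psi\le C\varepsilon^p,\qquad\int\Psi\le C\varepsilon v_0. \tag{3.10}$$

All these functions vanish outside a single convex set $\Pi$ of volume at most $Cv_0$. If $p=1$, take $\Pi=\{tH\omega:\omega\in\bar T,\ 0\le t\le C\}$. If $p=0$, take the part of that set where $|t\,g_T(\omega)-1|\le Cs_T$. This part is convex, since $t\,g_T(\omega)$ is linear in $t\omega$.

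The Rogers–Shephard inequality gives $|\Pi-\Pi|\le4^d|\Pi|$. So the probability that some translate of $\Pi$ contains $N+1$ points $X_j\in A^+$ is at most $n(Cnv_0)^N$. For a large enough constant $N$, the following therefore holds w.h.p. for the whole list:

$$\sum_j\zeta_j^2\le Cn,\quad\text{and no translate of }\Pi\text{ contains more than }N\text{ points }X_j\in A^+. \tag{3.11}$$

For $I\subseteq\{1,\dots,n\}$, let $Q^I$ be the part of $Q$ with $i\in I$ and $j\notin I$. Then $Q$ is four times the average of $Q^I$ over all $I$. Fix $I$ and condition on $\{Z_j:j\notin I\}$, supposing that these observations satisfy (3.11). For $z=(x,y)$ define

$$F_G(z)=a(z)\sum_{j\notin I}\{b(x,Z_j)G(X_j-x)-\nu_G(x)\},$$

$$\bar F_G(z)=|a(z)|\Big\{\sum_{j\notin I}\zeta_jG(X_j-x)+Cn\int G\Big\}.$$

Both are linear in $G$, and $|F_G|\le\bar F_{|G|}$. Moreover $Q^I(G)=\sum_{i\in I}F_G(Z_i)$ is a sum of independent centred variables. For $\Psi\ge0$ supported in $\Pi$, (3.11) and the Cauchy–Schwarz inequality give

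$$E\bar F_\Psi(Z)\le Cn\int\Psi,\qquad E\bar F_\Psi^2(Z)\le Cn\int\Psi^2,\qquad\bar F_\Psi\le Cn^{1/2}\sup\Psi. \tag{3.12}$$

Set $\varepsilon_0=m_0^{\gamma-1}$. Let $\mathscr F$ be the finite class of all $F_{G_g}$ and $\bar F_{G_g}$ for which $g$ is an endpoint of an $\varepsilon_0$-bracket. Put

$$S=\max_{F\in\mathscr F}\Big|\sum_{i\in I}\{F(Z_i)-EF(Z)\}\Big|.$$

Comparing each $g$ with the endpoints of its bracket, and using (3.10) and (3.12), we find that

$$\sup_{g\in\mathscr G}|Q^I(G_g)|\le3S+Cm_0\varepsilon_0=3S+Cm_0^\gamma. \tag{3.13}$$

The class $\mathscr F$ has an envelope of $L^2$ norm at most $C(nv_0)^{1/2}$. For $0<\varepsilon\le1$, it is covered by $\exp\{C\max(\varepsilon,\varepsilon_0)^{-(d-1)/2}\}$ brackets of $L^2$ size $C(nv_0\varepsilon^{1+p})^{1/2}$.

The bracketing inequality [20, Theorem 2.14.2] bounds $ES$ by $Cn^{1/2}\int\{1+\log N_{[\,]}(u)\}^{1/2}du$. Here $N_{[\,]}(u)$ is the number of brackets of $L^2$ size $u$ needed to cover $\mathscr F$, and the integral runs from zero to the norm of the envelope. Hence

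$$ES\le Cm_0^{1/2}\int_0^1\max(\varepsilon,\varepsilon_0)^{-(d-1)/4}\varepsilon^{(p-1)/2}d\varepsilon.$$

If $D\ge4$, this is at most $Cm_0^{1/2}\varepsilon_0^{(3-D)/4}=Cm_0^\gamma$. If $D\le3$, it is at most $Cm_0^{1/2}\log n\le Cm_0^\gamma$.

Talagrand's inequality [5] and (3.12) give $S\le2ES+C\{(m_0y)^{1/2}+n^{1/2}y\}$ with probability at least $1-e^{-y}$. With $y=\log^2n$, this bound is at most $Cm_0^\gamma$.

Since $S\le n^C$ always, the expectation of $(S-Cm_0^\gamma)_+$ on the event (3.11) is at most $n^C\exp(-\log^2n)$. The same is true of its average over $I$. Markov's inequality, (3.13) and a union bound over the list complete the proof. ∎

**(I.iii)** *Summation over cells.* Away from the origin,

$$K_W=\sum_{T\text{ of side }\ell_0}K_{T,g_T}+\sum_{T\text{ split}}\ \sum_{T'\text{ child of }T}(K_{T',g_{T'}}-K_{T',g_T})+\sum_{T\text{ terminal}}(K_{T,\varphi}-K_{T,g_T}).$$

The terms of the first two sums come from a non-random list of $n^C$ functions, so w.h.p. Lemma 3 applies to all of them. There are boundedly many cells of side $\ell_0$. Together they contribute at most $C(n^2|W|)^\gamma$ to $|Q(K_W)|$, including their terms in the third sum if they are terminal.

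If $T$ is split, then $v_T>v_0$, and $|g_{T'}-g_T|\le Cs_T$ on each child $T'$. By (3.7) and Lemma 3, each corresponding term of the second sum contributes at most

$$C(\log n)^4s_T^p(n^{1/2}+nv_T^{1/2})\le Cm_0^\gamma s_T^p(v_T/v_0)^{1/2}.$$

By Lemma 4 and (3.9), the same bound covers the terms of the third sum which belong to children of $T$. Writing $\Lambda=|\det H|/v_0$, we see that (3.6) will follow from

$$\sum_{T\text{ split}}s_T^p(v_T/v_0)^{1/2}\le C\Lambda^\gamma. \tag{3.14}$$

The cells of side $\ell$ contribute at most $C(\Lambda\ell^{3-D})^{1/2}$ to this sum. This is immediate from (3.9) if $p=1$, and follows from (3.9) and the Cauchy–Schwarz inequality if $p=0$. Sum over dyadic $\ell\ge\ell_*=\Lambda^{-1/(D+1)}$. The result is at most $C\Lambda^{(D-1)/(D+1)}$ if $D\ge4$, and at most $C\Lambda^{1/2}\log\Lambda$ otherwise.

If $p=1$, no cell of side less than $\ell_*$ is split. If $p=0$, the split cells of side $\ell$ contribute at most $\sum v_T/v_0\le C\Lambda\ell^2$. The sum of this over $\ell<\ell_*$ is at most $C\Lambda^{(D-1)/(D+1)}$. This proves (3.14), and hence (3.6).

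**(II)** We turn to (3.4) and (3.5).

**(II.i)** *A uniform law of large numbers.* For a function $g(x,Z)$, put

$$U_g(x)=k^{-1}\Big\{\sum_jg(x,Z_j)-nEg(x,Z)\Big\}.$$

Let $U_{g,i}$ be its value at $x=X_i$ when the term $j=i$ is omitted. The two functions of interest are $g_1=b(x,Z)K_W(X-x)$ and $g_2=K_W(X-x)$.

**Lemma 5.** *Let $\xi(Z)$ not depend on $W$, and suppose that $|\xi|\le\zeta I(X\in A)$. W.h.p., uniformly in $W\in\mathscr W_n(k)$ and $g,g'\in\{g_1,g_2\}$,*

$$n^{-1}\sum_i\xi(Z_i)U_{g,i}U_{g',i}=nk^{-2}E\{\xi(Z_1)g(X_1,Z_2)g'(X_1,Z_2)\}+o(\bar r),$$

$$n^{-1}\sum_i\xi(Z_i)U_{g,i}=o(\bar r^{1/2}).$$

*If $\xi$ is a bounded function of $X$ alone, the left sides may be replaced by $\int\xi U_gU_{g'}f$ and $\int\xi U_gf$.*

*Proof.* First fix $H$, and fix any functions $g,g'$ which are bounded by $C\zeta$ and vanish unless $X-x\in H[-C,C]^d$. Replace the sample by a Poisson process whose intensity is $n$ times the law of $Z$.

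Tile $\mathbb R^d$ by translates $P$ of $H[-C,C]^d$, and let $P^+$ be the union of $P$ and its neighbours. At most $Cn/k$ tiles meet $A$. Let $\mathscr E_P$ be the event that

$$\sum_{X_j\in P^+}\zeta_j^2\le n^{3\tau}k.$$

This sum has mean and variance $O(k)$, and its terms are at most $Cn^{2\tau}k$. By Bernstein's inequality, $\mathscr E_P$ fails with probability at most $\exp(-cn^\tau)$, both for the Poisson process and for the original sample.

As in [2], we use the inequality $e^{y-y^2/2}\le1+y+y^2/2$. With the exponential formula for Poisson processes, it gives

$$E\exp\Big[\lambda kU_g(x)-\tfrac12\lambda^2\Big\{\sum_jg^2(x,Z_j)+nEg^2(x,Z)\Big\}\Big]\le1$$

for all real $\lambda$. Consequently, for $x\in P\cap A$ and $q\ge1$,

$$E\{|U_g(x)|^q;\mathscr E_P\}\le(Cqn^{3\tau}/k)^{q/2}. \tag{3.15}$$

Define

$$V_P=I(\mathscr E_P)\sum_{X_i\in P}\xi(Z_i)U_{g,i}U_{g',i},\qquad V_P'=I(\mathscr E_P)\sum_{X_i\in P}\xi(Z_i)U_{g,i}.$$

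Since $|\xi|\le\zeta^2$, Hölder's inequality gives

$$|V_P|^q\le(n^{3\tau}k)^{q-1}I(\mathscr E_P)\sum_{X_i\in P}|\xi(Z_i)|\,|U_{g,i}U_{g',i}|^q.$$

The event $\mathscr E_P$ persists when a point is deleted. The Mecke formula [15, Chap. 4] evaluates the expectation of a sum over the points by treating the deleted point as independent of the remaining process. Together with (3.15), and the same argument for $V_P'$, it yields

$$(E|V_P|^q)^{1/q}\le Cn^{6\tau}q,\qquad(E|V_P'|^q)^{1/q}\le Cn^{6\tau}(qk)^{1/2}.$$

For the integral versions, replace the sums over $X_i\in P$ by $n\int_P(\cdots)f$. The same bounds then follow from (3.15) and Minkowski's inequality.

The tiles fall into $3^d$ families, within each of which the sets $P^+$ are disjoint and the variables are independent. Apply the usual inequalities for sums of subexponential and subgaussian variables. With probability at least $1-Ce^{-y}$,

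$$\Big|\sum_P(V_P-EV_P)\Big|\le Cn^{6\tau}\{(ny/k)^{1/2}+y\},\qquad\Big|\sum_P(V_P'-EV_P')\Big|\le Cn^{6\tau}(ny)^{1/2}.$$

Take $y=n^{1-14\tau}r_n$. The two bounds are then $O(n^{1-\tau}\bar r)$ and $O(n^{1-\tau}\bar r^{1/2})$.

By the Cauchy–Schwarz inequality, removing the indicators changes the expectations by at most $n^C\exp(-cn^\tau)$. By the Mecke formula, the expectations without indicators are $n$ times the main terms in the lemma, that of the linear sum being zero. We return to the original sample by conditioning the process to have $n$ points, which multiplies probabilities by at most $Cn^{1/2}$. For that sample, w.h.p. all the events $\mathscr E_P$ occur, for every $H$.

Now apply Lemma 1 with $\varepsilon=n^{-\tau}r_n^{1/2}$. The logarithm of the total number of classes is

$$O\big(n^{(d-1)/(d+4)+\tau(d-1)/2}\big)=o(y),$$

by the choice of $\tau$. So w.h.p. the conclusions hold, with both weights $\xi$ and $|\xi|$, for the functions $bK^-$, $K^-$ and $\bar g=\zeta(K^+-K^-)$ of every class. Here the kernels are evaluated at $X-x$.

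Replacing $K^-$ by $K_W$ changes $U_{g,i}$ by at most $|U_{\bar g,i}|+C\varepsilon$, and

$$n^{-1}\sum_i|\xi(Z_i)|(U_{\bar g,i}^2+\varepsilon^2)\le C\varepsilon/k+o(\bar r)+C\varepsilon^2=o(\bar r).$$

The main terms are $O(1/k)$, and they change by $O(\varepsilon/k)$. The Cauchy–Schwarz inequality now extends the conclusions to all $W$. The integrals are treated in the same way. ∎

**(II.ii)** *The expansions.* Define

$$u(x)=\frac{\sum_jb(x,Z_j)K_W(X_j-x)}{n|W|f(x)},\qquad1+\delta(x)=\frac{\sum_jK_W(X_j-x)}{n|W|f(x)}.$$

Let $u_i$ and $\delta_i$ be the values at $X_i$ with the term $j=i$ omitted. Then $e_i=u_i/(1+\delta_i)$. By Lemma 2, $\delta(x)$ and $\delta_i$ are uniformly $o(1)$.

Put $\kappa=k/(n|W|)$. Since $K_W$ is even, Taylor's theorem gives

$$fu=\kappa U_{g_1}+\operatorname{tr}(M_W\Gamma)+o(\operatorname{tr}M_W),\qquad f\delta=\kappa U_{g_2}+\tfrac12\operatorname{tr}(M_W\nabla^2f)+o(\operatorname{tr}M_W)$$

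on $A$, and likewise for $u_i$ and $\delta_i$. The trace terms are linear combinations of finitely many fixed bounded functions. By (3.1), their coefficients are $O(R_n^{1/2})$.

Multiply out these expansions. Apply Lemma 5 to the terms containing $U$, and Chebyshev's inequality to the products of trace terms. Bound the remainders by the Cauchy–Schwarz inequality. Since

$$\kappa^2nk^{-2}E\{I(X_1\in A)f(X_1)^{-2}g_1^2(X_1,Z_2)\}=\{c_1+o(1)\}/(n|W|)$$

and $E(\Delta\mid X)=0$, we obtain

$$n^{-1}\sum\nolimits^*u_i^2=\{1+o(1)\}R_n,\qquad\int_Au^2f=\{1+o(1)\}R_n, \tag{3.16}$$

$$n^{-1}\sum\nolimits^*\Delta_iu_i\delta_i=o(R_n),\qquad n^{-1}\sum\nolimits^*\zeta_i(u_i^2+\delta_i^2)=O(R_n). \tag{3.17}$$

Because $u(X_i)=u_i+O(|\Delta_i|/k)$, result (3.4) follows from (3.16).

Next, $e_i=u_i-u_i\delta_i+o(|u_i\delta_i|)$. So (3.17) shows that $n^{-1}\sum^*\Delta_ie_i$ differs by $o(R_n)$ from

$$n^{-1}\sum\nolimits^*\Delta_iu_i=\frac{Q(K_W)}{n^2|W|}+\frac{n-1}{n^2|W|}\int K_W(z)\sum\nolimits^*a(Z_i)\psi(X_i,z)\,dz,$$

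where $\psi(x,z)=\frac12\sum_\pm\{\mu(x\pm z)-\mu(x)\}f(x\pm z)$.

The function $\psi$ is $O(|z|^2)$ and is Lipschitz in $z$. Bernstein's inequality on a lattice of mesh $n^{-3}$ shows that w.h.p.

$$\sum\nolimits^*a(Z_i)\psi(X_i,z)=O(|z|^2n^{1/2}\log n+1)$$

uniformly in $|z|\le n^{-\eta}$. The term containing the integral is therefore $O(n^{-1/2}\log n\cdot\operatorname{tr}M_W+n^{-1})=o(R_n)$. This proves (3.5).

**(III)** We now prove Theorem 3. Write $\alpha_n^0(W)$ for the left side of (3.2), computed from the original data. We have shown that

$$\alpha_n^0(W)=\{1+o(1)\}R_n(W)-2Q(K_W)/(n^2|W|). \tag{3.18}$$

Put $\rho_n=n^{-(1-\gamma)/\gamma}$. This equals $n^{-2/(D-1)}$ if $D\ge4$, and $n^{-3/4}$ otherwise. By (3.6),

$$|Q(K_W)|/(n^2|W|)\le C(n|W|)^{\gamma-1}\rho_n^\gamma\le CR_n(W)^{1-\gamma}\rho_n^\gamma. \tag{3.19}$$

**(III.i)** *Upper bounds.* We first identify the best window. By John's theorem, $\operatorname{tr}M_W\asymp(\operatorname{diam}W)^2$. Hence (2.1) and Blaschke's selection theorem show that the sublevel sets of the continuous functional $R_1$ are compact. So a minimiser exists.

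The matrix $M_W$ is a fixed multiple of $|W|^{-1}\int_Wzz^Tdz$. Among windows with a given $M_W$, the ellipsoid alone has the greatest volume. To see this, map the ellipsoid linearly to a ball, and recall that the ball alone minimises $\int_W|z|^2dz$ for given volume. On ellipsoids, $R_1$ has the form $C(\det M)^{-1/2}+B(M)$, which is strictly convex in $M$. Thus the minimiser $E_0$ is unique and is an ellipsoid. For large $n$, the window $n^{-1/(d+4)}E_0$ belongs to $\mathscr W_n$.

If $d<d^*$, then $\rho_n=o(r_n)$. By (3.1), (3.18) and (3.19), $\alpha_n^0/R_n\to1$ uniformly, in probability. Therefore $R_1(n^{1/(d+4)}\hat W)\to c_0$ in probability. Part (a) follows from Theorem 2, compactness, and the uniqueness of $E_0$.

If $d\ge d^*$, then $r_n\le\rho_n$. By (3.19) and Young's inequality, the last term of (3.18) is at most $\frac12R_n(W)+C\rho_n$ in absolute value. Comparing $\hat W$ with $n^{-1/(d+4)}E_0$ gives $R_n(\hat W)=O(\rho_n)$ with probability tending to one. This is the upper bound in (b).

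On any non-random family of at most $n^C$ windows, Lemma 3 shows that the last term of (3.18) is $O\{(\log n)^4(n^2|W|)^{-1/2}\}=o(R_n)$, whatever the value of $d$. Take the ellipsoids in $\mathscr W_n$ which are images of the unit ball under matrices with entries in $n^{-2}\mathbb Z$. The minimum of $R_n$ over this family is $\{c_0+o(1)\}r_n$. This proves the last assertion of Sect. 2.

**(III.ii)** *A window which misleads the criterion.* Let $d\ge d^*$, so that $\gamma=(D-1)/(D+1)$. Fix $\lambda\ge1$. Let $E_n$ be the multiple of $E_0$ for which $n|E_n|=\lambda/\rho_n$, and put

$$m=n^2|E_n|,\qquad\theta=m^{-1/(D+1)}.$$

We shall construct a random window $W^*$, with $(\cos\theta)E_n\subseteq W^*\subseteq E_n$, such that

$$P\{Q(K_{W^*})\ge c_2m^\gamma\}\to1, \tag{3.20}$$

where $c_2>0$ depends on neither $\lambda$ nor $\mu$. For large $n$, all windows between these two ellipsoids lie in one group $\mathscr W_n(k)$. We use the truncation belonging to that group.

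Use linear coordinates $y$ in which $E_n$ is the unit ball. Choose $J\asymp\theta^{1-d}$ unit vectors $y_l$ for which the double cones $\{|y\cdot y_l|>|y|\cos\theta\}$ are disjoint. For $S\subseteq\{1,\dots,J\}$, let

$$W_S=\{y\in E_n:|y\cdot y_l|\le\cos\theta\text{ for all }l\in S\}.$$

This is a window. Its norm differs from $|y|$ only in the cones with $l\in S$, where it equals $|y\cdot y_l|/\cos\theta$. Hence

$$K_{W_S}=K_{E_n}-\theta^{2p}\sum_{l\in S}G_l,$$

where the functions $G_l$ are even, non-negative, bounded by $C$, and non-zero on disjoint sets.

In the original coordinates, the support of $G_l$ has volume at most $C|E_n|\theta^{D+1}=Cn^{-2}$. Indeed, it lies in two caps if $p=0$, and in two sectors if $p=1$. Since $\int K_W=|W|$ for every window, $\theta^{2p}\int G_l$ is the volume of the two caps, which is of order $|E_n|\theta^{d+1}$. So $\int G_l\asymp n^{-2}$. By the Cauchy–Schwarz inequality, $\int G_l^2\asymp n^{-2}$ as well.

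Put $w=I_A/f$ and

$$q_l=\sum_{i<j}\Delta_i\Delta_j\{w(X_i)+w(X_j)\}G_l(X_j-X_i).$$

The terms of this sum are orthogonal, so $Eq_l^2\ge c$.

In the expansion of $Eq_l^4$, regard each product as a graph with four edges. Only conditional moments of order at most four occur. A connected component with $v\ge2$ vertices can be labelled in at most $n^v$ ways, and integration along a spanning tree gives a factor $(Cn^{-2})^{v-1}$. Thus $Eq_l^4\le C$. By Hölder's inequality,

$$E|q_l|\ge(Eq_l^2)^{3/2}(Eq_l^4)^{-1/2}\ge c.$$

The function $\bar G=\sum_lG_l$ is bounded, and its integral is at most $CJn^{-2}$. Deleting the first observation changes $\sum_l|q_l|$ by at most $C\sum_{j>1}\zeta_1\zeta_j\bar G(X_j-X_1)$. The Efron–Stein inequality therefore gives

$$\operatorname{var}\sum_l|q_l|\le Cn\{J/n+(J/n)^2\}=o(J^2).$$

So $\sum_l|q_l|\ge cJ$ with probability tending to one.

Variance calculations show that $\sum_lq_l=O_p(J^{1/2})$ and $Q(K_{E_n})=O_p(m^{1/2})$. Also $E\sum_l|Q(G_l)-q_l|=o(J)$, because $\mu(X_j)-\mu(X_i)=o(1)$ for all the pairs involved.

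Take $W^*=W_S$ with $S=\{l:q_l<0\}$. Then

$$Q(K_{W^*})=O_p(m^{1/2})+\theta^{2p}\Big\{\tfrac12\sum_l|q_l|+o_p(J)\Big\}.$$

Since $\theta^{2p}J\asymp\theta^{1-D}=m^\gamma$ and $\gamma>\frac12$, this proves (3.20).

**(III.iii)** *The lower bound.* Choose $\lambda$ so large that $c_2\lambda^\gamma\ge2c_1$. This choice does not depend on $\mu$.

If $d=d^*$ and $c_0>c_1/\lambda$, then every window satisfies $R_n(W)\ge c_0r_n\ge c_1\rho_n/\lambda$, and the lower bound follows from Theorem 2. In the remaining cases we use

$$R_n(E_n)\le c_1\rho_n/\lambda+c_0\{\lambda/(n\rho_n|E_0|)\}^{4/d}.$$

If $d>d^*$, the last term is $o(\rho_n)$. If $d=d^*$ and $c_0\le c_1/\lambda$, then $|E_0|\ge c_1/c_0\ge\lambda$ and $(n\rho_n)^{-4/d}=\rho_n$, so the last term is at most $c_1\rho_n/\lambda$. In both cases $R_n(E_n)\le2c_1\rho_n/\lambda$ for large $n$. Furthermore $R_n(W^*)/R_n(E_n)\to1$, because $\theta\to0$.

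Now $m^{\gamma-1}=\lambda^{\gamma-1}\rho_n$. By (3.18) and (3.20), with probability tending to one,

$$\alpha_n^0(\hat W)\le\alpha_n^0(W^*)\le3c_1\rho_n/\lambda-2c_2\lambda^{\gamma-1}\rho_n\le-c_1\rho_n/\lambda.$$

On the other hand, (3.18) and (3.19) give $\alpha_n^0(\hat W)\ge-C(n|\hat W|)^{\gamma-1}\rho_n^\gamma$. These two inequalities force $n|\hat W|\le C/\rho_n$. Hence

$$R_n(\hat W)\ge c_1/(n|\hat W|)\ge c\rho_n,$$

with $c$ not depending on $\mu$. An application of Theorem 2 completes the proof of Theorem 3. ∎
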